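# Skewless Clock Synchronization on Arbitrary Directed Networks: Exact Conditions and the Cost of Timing Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the skewless clock synchronization algorithm of Mallada, Meng, Hack, Zhang and Tang converges on a directed network, assuming constant clock rates and exact offset measurements. Their explicit conditions require a real Laplacian spectrum. We first remove this hypothesis and give necessary and sufficient conditions, in closed form, for every fixed weighted digraph. We then seek one tuning for all rooted digraphs with at most $N$ clients, each averaging at most $\Delta\ge2$ neighbors with equal weights. For a fixed poll interval below an explicit limit, the largest admissible integral gain has exact order $\Delta^{-N/3}$ when $\Delta$ is fixed, and $1/\lfloor N/3\rfloor!$ when degrees are unrestricted. Above that limit, no gain is admissible for large $N$. The proof rests on a bound for the non-real Laplacian eigenvalues of a digraph that is sharp up to an absolute constant. Finally, when the weights favor a leader by a fixed margin, a local test guarantees convergence at every network size, under unsynchronized periodic polling and switching links. The threshold of this test cannot be improved.

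## I. Introduction

Distributed systems rely on their computers agreeing on the time. Most synchronization protocols achieve this by estimating the frequency mismatch (skew) between clocks or by making the clocks jump. Mallada et al. [1] designed an algorithm that does neither and that tolerates timing loops. Their main parameter theorem [1, Th. 2] gives explicit necessary and sufficient conditions for convergence when the Laplacian has real eigenvalues. It also yields one tuning for all such networks with a given bound on the weighted degrees.

A real spectrum is, however, a strong restriction on the loops. Directed cycles readily create non-real eigenvalues [2], and three computers polling one another in a ring already fall outside the theorem. Section VI shows that the topology-independent tuning chosen in [1] diverges on this ring.

Related work covers parts of the problem. The Nyquist criterion reduces network stability to a test on each eigenvalue [3], and explicit tests are known for continuous-time second-order consensus [4]. Tegling, Bamieh and Sandberg [5] show that fixed second-order gains eventually fail on growing families of digraphs such as rings. Aksoy, Chung and Peng [6] show that the stationary probabilities of a random walk on an $n$-node digraph can differ by a factor of order $(n-1)!$. To our knowledge, the gain required by the worst digraph of a given size has not been determined. Regarding asynchrony, Carli and Zampieri [7] prove local convergence of a pseudo-synchronous protocol with time jumps, while the asynchronous protocols of [8], [9] estimate relative drifts.

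This paper extends [1, Th. 2] in three steps, all in the noise-free model of that theorem.

1. Theorem 1 gives exact conditions on every fixed weighted digraph. They reveal a new failure mode: with a non-real eigenvalue and fixed gains, polling too *often* destroys convergence.
2. Theorem 2 finds, up to constant factors, the largest integral gain that works on all rooted, equally weighted digraphs of a given large size and degree, provided the poll interval is below a sharp limit. The constraint that rings impose through Lemma 3 is only $O(N^{-2})$. The true answer is exponentially or factorially small, and it is governed by one third of the network.
3. Theorem 3 avoids this cost when the weights favor a leader. It also removes the assumptions of simultaneous polling and fixed links.

Section II recalls the algorithm and Section III analyzes fixed graphs. Section IV treats unknown topologies, and Section V treats asynchronous polling. Section VI gives examples and Section VII concludes. The proofs are in the appendices.

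## II. Computer Clocks and the Skewless Algorithm

Consider a digraph $G$ with $n\ge2$ nodes and no self-loops or parallel edges. An edge $ij$, of weight $\alpha_{ij}>0$, means that $i$ measures its offset from its neighbor $j\in\mathcal N_i$. We call $G$ *rooted* if some node is reachable from all others; this is the meaning of "connected" in [1]. A node without neighbors is a *leader*, and every other node is a *client*.

Node $i$ has a constant hardware rate $r_i>0$, a time estimate $x_i$, a rate correction $s_i$ and a filter state $y_i$. At times $t_k=t_0+k\tau$, with $\tau>0$, the algorithm of [1] is

$$
\begin{aligned}
x_i(t_{k+1})&=x_i(t_k)+\tau r_is_i(t_k),\\
s_i(t_{k+1})&=s_i(t_k)+\kappa_1u_i(t_k)-\kappa_2y_i(t_k),\\
y_i(t_{k+1})&=p\,u_i(t_k)+(1-p)y_i(t_k),
\end{aligned}\tag{1}
$$

where $u_i=\sum_{j\in\mathcal N_i}\alpha_{ij}(x_j-x_i)$. The system *synchronizes* if, for every initial state, there are $r^*,x^*$ such that $x_i(t_k)-r^*(t_k-t_0)-x^*\to0$ for all $i$.

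*Notation.* The Laplacian $L$ is defined by $u=-Lx$, and $R=\operatorname{diag}(r_i)$. By Gershgorin's theorem, nonzero eigenvalues of $RL$ have positive real part. A polynomial is *Schur* if all its roots lie in $|\lambda|<1$. The imaginary unit is $\imath$. We write

$$
w=\lambda-1,\qquad \delta=\kappa_1-\kappa_2,\qquad a=\frac{p\delta}{\kappa_1},\qquad \beta=p-a-ap,
$$

and call $\delta$ the *integral gain*.

## III. Convergence Analysis

### A. Asymptotic Behavior

We begin with the known reduction to cubic polynomials.

**Lemma 1 (Modal Reduction [1, Lemma 1 and Th. 1]).** *System (1) synchronizes if and only if $G$ is rooted, $0<p<2$, $\delta\ne0$, and*

$$
g_\mu(\lambda)=w^2(w+p)+\tau\mu(\kappa_1w+p\delta)
$$

*is Schur for every nonzero eigenvalue $\mu$ of $RL$.*

For a rooted graph on which these eigenvalues are real, [1, Th. 2] turns this into

$$
0<p<2,\qquad 0<\delta<\frac{2\kappa_1}{3p},\qquad \tau<\frac{p(\kappa_2-p\delta)}{\mu_{\max}(\kappa_1-p\delta)^2}.\tag{2}
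$$

For complex $\mu$, the convenient variable is $\zeta=1/(\tau\kappa_1\mu)$, because in the $\zeta$-plane each half of the Nyquist curve is the graph of a function. For $0<\sigma\le4$, put $Q(\sigma)=p^2+(1-p)\sigma$ and

$$
X(\sigma)=\frac{2ap+(2-2a+\beta)\sigma-(1-a)\sigma^2}{2\sigma Q(\sigma)},\qquad
Y(\sigma)=\frac{\sqrt{\sigma(1-\sigma/4)}\,\big(\beta-(1-a)\sigma\big)}{\sigma Q(\sigma)}.
$$

**Lemma 2 (Stability Boundary).** *Let $0<p<2$ and $0<a<2/3$. The polynomial $P_\zeta(\lambda)=\zeta w^2(w+p)+w+a$ has a root on the unit circle if and only if $\zeta=X(\sigma)\pm\imath Y(\sigma)$ for some $\sigma\in(0,4]$. Moreover, $X$ is strictly decreasing and $X(0+)=\infty$.*

### B. Necessary and Sufficient Conditions on Any Digraph

Suppose also that $\beta>0$. Then $Y$ is positive on $(0,\sigma_0)$, where $\sigma_0=\beta/(1-a)<p$, and substitution gives $X(\sigma_0)=(1-a)^2/\beta$. If $\operatorname{Re}\zeta>X(\sigma_0)$, the equation $X(\sigma)=\operatorname{Re}\zeta$ has a unique solution in $(0,\sigma_0)$. Solving the resulting quadratic gives

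$$
\sigma_\zeta=\frac{4ap}{B+\sqrt{B^2+8apA}},\qquad
\begin{aligned}A&=2(1-p)\operatorname{Re}\zeta+1-a,\\ B&=2p^2\operatorname{Re}\zeta-2+2a-\beta.\end{aligned}
$$

Define

$$
\Omega=\Big\{\zeta:\ \operatorname{Re}\zeta>\frac{(1-a)^2}{\beta},\quad |\operatorname{Im}\zeta|<Y(\sigma_\zeta)\Big\}.
$$

**Theorem 1 (Parameter Values on Any Digraph).** *For any weighted digraph and any real $p,\kappa_1,\kappa_2$, system (1) synchronizes if and only if $G$ is rooted and*

- *(i) $0<p<2$;*
- *(ii) $\kappa_2>p(\kappa_1-\kappa_2)>0$;*
- *(iii) $1/(\tau\kappa_1\mu)\in\Omega$ for every nonzero eigenvalue $\mu$ of $RL$.*

Appendix B contains the proof. Given (i), condition (ii) says that $\kappa_1>0$ and $0<a<p/(1+p)$. Hence $a<2/3$ and $\beta>0$, so $\Omega$ is well defined. For real $\mu$, the second inequality defining $\Omega$ is automatic and the first is the bound on $\tau$ in (2). Theorem 1 therefore contains (2).

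## IV. Timing Loops of Unknown Shape

A designer rarely knows the spectrum of the network. To obtain conditions that do not involve it, we compare $\Omega$ with two parabolas.

**Lemma 3 (Parabolic Bounds).** *Assume (i) and (ii).*

- *a) Every $\zeta\in\Omega$ satisfies $ap(\operatorname{Im}\zeta)^2<\operatorname{Re}\zeta$.*
- *b) If $a\le p/6$, then $\zeta\in\Omega$ whenever*
$$\operatorname{Re}\zeta>\frac{2+p}{2p^2}+\frac{10a}{p^3}+4ap(\operatorname{Im}\zeta)^2 .$$

Part a) shows that each non-real eigenvalue imposes a lower bound on the poll interval:

$$
\tau>\frac{p^2\delta}{\kappa_1^2}\,\Lambda(\mu),\qquad
\Lambda(\mu):=\frac{(\operatorname{Im}\mu^{-1})^2}{\operatorname{Re}\mu^{-1}}\le\frac1{\operatorname{Re}\mu}.\tag{3}
$$

We therefore need to know how close to zero a non-real eigenvalue can be. For $N\ge3$ and $\Delta\ge2$, let $\mathcal G(N,\Delta)$ consist of the rooted digraphs with at most $N$ clients, each having at most $\Delta$ neighbors. We use the default weights of [1], $\alpha_{ij}=c/|\mathcal N_i|$, and allow all rates $r_i\in[r_-,r_+]$, where $r_->0$. Put

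$$
m_j=\min(j,\Delta),\qquad \Pi_j=m_1\cdots m_j,\qquad \Pi_0=1,\qquad K=\lfloor N/3\rfloor .
$$

Thus $\Pi_K=K!$ if $\Delta\ge K$, and $\Pi_K=\Delta!\,\Delta^{K-\Delta}$ otherwise.

**Lemma 4 (Non-real Eigenvalues).**

- *a) On every graph in $\mathcal G(N,\Delta)$, each non-real eigenvalue of $RL$ satisfies*
$$\operatorname{Re}\mu\ge \frac{cr_-}{10^5\,\Pi_K}.$$
- *b) There is an absolute constant $N_0$ with the following property. For $N\ge N_0$, some graph in $\mathcal G(N,\Delta)$, with a leader and with all $r_i=r_-$, has a non-real eigenvalue satisfying*
$$|\mu|\le \frac{20\,cr_-}{\Pi_K},\qquad \Lambda(\mu)\ge\frac{\Pi_K}{100\,cr_-}.$$

The fraction $1/3$ has a simple origin. A slow non-real eigenvalue comes with its conjugate and with a Perron eigenvalue, so there are three slow modes. These force three disjoint groups of nodes that are nearly cut off from the rest, and one of the groups has at most $N/3$ members.

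Now fix $\tau,\kappa_1,c>0$ and $0<p<2$, and set

$$
d=\tau\kappa_1cr_+,\qquad \eta=1-\frac{(2+p)d}{p^2},\qquad \gamma=\frac{p^2(\kappa_1-\kappa_2)}{\tau\kappa_1^2cr_-}.
$$

Here $\gamma$ is the normalized integral gain. Call $\kappa_2$ *universal* if (1) synchronizes on every graph in $\mathcal G(N,\Delta)$ for all allowed rates.

**Theorem 2 (Topology-Independent Parameters).**

- *a) If $\eta>0$ and $0<\gamma\le\eta/(10^6\,\Pi_K)$, then $\kappa_2$ is universal.*
- *b) If $N\ge N_0$ and $\kappa_2$ is universal, then $0<\gamma<100/\Pi_K$. A single network with a leader and identical clocks already forces this bound.*
- *c) If $\eta<0$, no $\kappa_2$ is universal for sufficiently large $N$.*

The proof is in Appendix C. The critical poll interval is thus $p^2/((2+p)\kappa_1cr_+)$. For each fixed $\tau$ below it, the supremum of the universal gains is $\Theta(1/\Pi_K)$, uniformly in $\Delta$. We have not optimized the numerical constants. For comparison, applying (3) to a ring of $N$ clients gives only $\gamma<2\tan^2(\pi/N)$.

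*Remark 1.* A universal tuning is slow on every network. The roots of $g_\mu$ satisfy $\sum_j1/w_j=-1/a$, so one of them has $|w_j|\le3a$. If $\eta>0$, then $a\le\gamma d/p<\gamma$. For $N\ge N_0$, even a lone client then has a mode of modulus greater than $1-300/\Pi_K$.

## V. Asynchronous Polling and Changing Links

Theorem 2 shows that large networks cannot afford arbitrary loops with equal weights. We now show that weights favoring the leader remove the dependence on size, in a more general timing model.

Let node $0$ be a leader with $x_0(t)=x^*+r^*t$. Each of finitely many clients runs (1) at its own times $t^i_k=t^i_0+k\tau_i$, with its own parameters $p$, $\kappa_1>0$ and $\kappa_2$. Its clock $x_i(t)$ is affine between polls. Such a schedule can be generated by the client's hardware counter alone.

The weights $\alpha_{ij}(t)\ge0$ may change at every poll, subject to

$$
\sum_j\alpha_{ij}(t)\le c,\qquad \sum_j\alpha_{ij}(t)(h_i-h_j)\ge\rho\,c\,h_i .\tag{4}
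$$

Here $0<\rho<1$, $h_0=0$, and the $h_i$ are fixed positive numbers for the clients. With $d_i=\tau_i\kappa_1cr_i$ and the parameters of client $i$, define

$$
T_i(\lambda)=\frac{d_i(w+a)}{w^2(w+p)+d_i(w+a)}=\sum_{j\ge2}T_{i,j}\lambda^{-j},\qquad \|T_i\|_1=\sum_j|T_{i,j}| .
$$

Call the client *stable* if this denominator is Schur. By Lemma 1, stability is needed even for a lone client that polls the leader with weight $c$.

**Theorem 3 (A Local Test).**

- *a) If every client is stable and $(1-\rho)\|T_i\|_1<1$, then $x_i(t)-x_0(t)\to0$ exponentially, for all initial states, polling phases and weights obeying (4).*
- *b) If a stable client has $(1-\rho)\|T_i\|_1>1$, then some finite network of copies of it, polling simultaneously and obeying (4), has a solution with unbounded offsets.*
- *c) A client meets the hypotheses of a) whenever*
$$0<a<p<2,\qquad \frac{2a(p-a)}{\rho}<d_i\le\frac{(p-a)^2}{4}.\tag{5}$$

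The proof, in Appendix D, adapts the $\ell_1$ small-gain method and its converse [10].

Condition (4) can be enforced by a local rule. Give the leader level $0$ and each client an integer level $\ell_i\ge1$. Let each client use total weight $c$, place at least a fraction $f\in(1/2,1)$ of it on lower levels, and poll no node more than one level above itself. Take $h_i=\vartheta^{\ell_i}$ with $\vartheta=\sqrt{f/(1-f)}$. Then $\sum_j\alpha_{ij}h_j\le ch_i\big(f/\vartheta+(1-f)\vartheta\big)$, so (4) holds with

$$
\rho=1-2\sqrt{f(1-f)}.\tag{6}
$$

Directed loops within and between levels are allowed. A similar asymmetry gives size-independent stability margins in vehicle formations [11].

## VI. Examples

The following values are evaluations of the formulas above.

**Example 1 (A three-node ring).** The default parameters in [1] are $p=0.99$, $\kappa_1=1.1$, $\kappa_2=1$ and $c=0.7$. With $r_i=1$, the choice $\tau=500$ ms made there works on every rooted graph with the default weights and a real spectrum. On the directed three-node ring, Theorem 1 gives:

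| $\tau$ | $\zeta$ | $Y(\sigma_\zeta)$ | Synchronizes |
|---|---|---|---|
| 20 ms | $32.5\pm18.7\imath$ | 15.3 | no |
| 250 ms | $2.60\pm1.50\imath$ | 2.84 | yes |
| 500 ms | $1.30\pm0.75\imath$ | 0.51 | no |

**Example 2 (Networks of any size).** Use the level rule with $f=0.9$, so that (6) gives $\rho=0.4$. Choose $p=1$, $\kappa_1=1$ and $\kappa_2=0.98$. Then (5) holds whenever $0.1\le\tau_icr_i\le0.24$. All clocks converge to the leader, whatever their number and polling phases, and however the links switch within the rule.

## VII. Conclusion

We have characterized convergence of the skewless algorithm on every fixed digraph and found the exact order of the largest topology-independent gain under equal weights. Weights that favor a leader avoid this cost, even with asynchronous polling and switching links. The boundary cases $\eta=0$ and $(1-\rho)\|T_i\|_1=1$ remain open, as do the best constants in Theorem 2. Jitter and wander were not analyzed here.

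## References

[1] E. Mallada, X. Meng, M. Hack, L. Zhang and A. Tang, "Skewless network clock synchronization without discontinuity: Convergence and performance," *IEEE/ACM Trans. Netw.*, 2015; arXiv:1405.6477.

[2] T. Yu, S. Wang, M. Xue, Y. Song and D. J. Hill, "On directed graphs with real Laplacian spectra," arXiv:2508.05150.

[3] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Trans. Autom. Control*, 2004.

[4] W. Yu, G. Chen and M. Cao, "Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems," *Automatica*, 2010.

[5] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[6] S. Aksoy, F. Chung and X. Peng, "Extreme values of the stationary distribution of random walks on directed graphs," arXiv:1602.01162.

[7] R. Carli and S. Zampieri, "Network clock synchronization based on the second-order linear consensus algorithm," *IEEE Trans. Autom. Control*, 2014.

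[8] L. Schenato and F. Fiorentin, "Average TimeSynch: A consensus-based protocol for clock synchronization in wireless sensor networks," *Automatica*, 2011.

[9] M. S. Stanković, S. S. Stanković and K. H. Johansson, "Distributed time synchronization for networks with random delays and measurement noise," *Automatica*, 2018.

[10] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Syst. Control Lett.*, 1988.

[11] H. Hao and P. Barooah, "On achieving size-independent stability margin of vehicular lattice formations with distributed control," *IEEE Trans. Autom. Control*, 2012.

[12] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[13] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.

[14] J. R. Lee, S. Oveis Gharan and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, 2014.

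## Appendix A. Proof of Lemmas

### A. Proof of Lemma 2

Since $P_\zeta(1)=a\neq0$, consider $\lambda=e^{\imath\theta}\ne1$ and let $\sigma=|w|^2$. Then

$$
w^2=-\sigma\lambda,\qquad \operatorname{Re}w=-\sigma/2,\qquad \sin^2\theta=\sigma(1-\sigma/4),\qquad |w+p|^2=Q(\sigma)>0.
$$

Hence $P_\zeta(\lambda)=0$ exactly when

$$
\zeta=-\frac{w+a}{w^2(w+p)}=\frac{\bar\lambda(w+a)(\bar w+p)}{\sigma Q}
=\frac{ap+(1-a)\sigma-\bar w\big(\beta-(1-a)\sigma\big)}{\sigma Q},
$$

which equals $X\pm\imath Y$. Expanding the first expression in partial fractions and taking real parts gives

$$
X(\sigma)=\frac ap\Big(\frac1\sigma-\frac12\Big)+\frac{p-a}{p^2}\Big(\frac12+\frac{p-\sigma/2}{Q}\Big).\tag{7}
$$

In particular $X(0+)=\infty$. The function $(p-\sigma/2)/Q$ has derivative $-p(1-p/2)/Q^2<0$, so

$$
-pX'(\sigma)=\frac a{\sigma^2}+\frac{(p-a)(1-p/2)}{Q^2}.
$$

This is positive if $a\le p$. If $p<a<2/3$, it is again positive, because $Q>(1-p)\sigma>0$ and

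$$
(a-p)(1-p/2)\le a(1-3p/2)(1-p/2)\le a(1-p)^2.\qquad\blacksquare
$$

### B. Proof of Lemma 3

Let $0<\sigma\le\sigma_0$. We have $\beta<p$ and $Q=p^2(1-\sigma/4)+\sigma(1-p/2)^2$. Therefore

$$
Q\ge p^2(1-\sigma/4),\qquad Y^2\le\frac1{\sigma Q},\qquad X\ge\frac{ap}{\sigma Q}.\tag{8}
$$

Thus $apY^2\le X$, which proves a).

For b), use $Q\le p^2+\sigma$ and the inequality $\prod(1-z_j)\ge1-\sum z_j$ for $z_j\in[0,1]$:

$$
\frac{p^4}{\beta^2}\sigma Y^2=\Big(1-\frac\sigma4\Big)\Big(1-\frac\sigma{\sigma_0}\Big)^2\Big(\frac{p^2}{Q}\Big)^2
\ge1-\sigma\Big(\frac14+\frac2{\sigma_0}+\frac2{p^2}\Big).
$$

If $a\le p/6$, then $\sigma_0\ge\beta\ge p/2$ and $2/\sigma_0\le8/p^2$. It follows that $1/\sigma\le4p^2Y^2+1/4+10/p^2$. The second term of (7) is at most $(2+p)/(2p^2)$, so

$$
X(\sigma)\le\frac{2+p}{2p^2}+\frac{10a}{p^3}+4apY(\sigma)^2.
$$

Let $\zeta$ satisfy the hypothesis of b). Taking $\sigma=\sigma_0$ gives $\operatorname{Re}\zeta>X(\sigma_0)$. Taking $\sigma=\sigma_\zeta$ then gives $|\operatorname{Im}\zeta|<Y(\sigma_\zeta)$. $\blacksquare$

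### C. Proof of Lemma 4a)

We use two classical results.

- *John [12].* If the unit ball is the ellipsoid of least volume containing the points $\pm F_i\in\mathbb R^3$, then $I=\sum_i c_iF_iF_i^T$ for some $c_i\ge0$ supported on the points with $|F_i|=1$.
- *Dmitriev and Dynkin [13].* Every eigenvalue $\mu$ of the Laplacian of a weighted digraph on $n$ nodes satisfies $\operatorname{Re}\mu\ge|\mu|\sin(\pi/n)$.

The idea of extracting disjoint sets from a spectral embedding comes from the theory of undirected graphs [14].

Scale so that $cr_-=1$. The matrix $RL$ is block triangular with respect to the strongly connected components. Hence $\mu$ is an eigenvalue of the diagonal block $M$ of some component $C$; let $f$ be a corresponding eigenvector. Since $\mu$ is not real, $C$ is not a singleton. It therefore consists of clients, and $|C|\le N$. The block $M$ has nonpositive off-diagonal entries and nonnegative row sums. Below, $\|\cdot\|$ is the maximum norm or its induced operator norm.

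*Step 1: a bound for small sets.* Let $v\in\mathbb R^C$ have maximum $v^*\ge\theta>0$, and suppose $\|Mv\|\le\varepsilon$. Assume that $S=\{i\in C:v_i>v^*-\theta\}$ is a proper subset of $C$, of size $s$. We claim that

$$
\theta\le3\varepsilon\Pi_s.\tag{9}
$$

Extend $v$ by zero outside $C$, and call $v^*-v_i\ge0$ the deficit of node $i$. Order $S$ by deficits $0=q_1\le\dots\le q_s$, and set $q_{s+1}=\theta$. For $j\le s$, every node outside the first $j$ has deficit at least $q_{j+1}$.

By strong connectivity, one of the first $j$ nodes, say $i$, has a neighbor outside them. It has at most $j-1$ neighbors among them and at most $\Delta$ in total. So at least a fraction $1/m_j$ of its neighbors lie outside. Since $(Mv)_i\le\varepsilon$ and $cr_i\ge1$, the average deficit of its neighbors is at most $q_j+\varepsilon$. Thus

$$
q_{j+1}\le m_j(q_j+\varepsilon).
$$

Dividing by $\Pi_j$ and summing gives $\theta\le\varepsilon\Pi_s\sum_{j\ge0}1/\Pi_j$. As $\Pi_j\ge2^{j-1}$ for $j\ge1$, the last sum is at most $3$. This proves (9).

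*Step 2: a slow three-dimensional subspace.* By the Perron–Frobenius theorem, $M$ has a real eigenvalue $\mu_0\in[0,\operatorname{Re}\mu]$ with a real eigenvector $f_0$. The space $W=\operatorname{span}(f_0,\operatorname{Re}f,\operatorname{Im}f)$ is invariant and has dimension three.

Let $J$ be the restriction to $W$ of $(I+M/(2|\mu|))^{-1}$. Diagonal dominance gives $\|J\|\le1$, and the three eigenvalues of $J$ have moduli in $[2/3,1]$. If $e_1,e_2,e_3$ are their elementary symmetric functions, the Cayley–Hamilton theorem gives

$$
\|J^{-1}\|=\frac{\|J^2-e_1J+e_2I\|}{|e_3|}\le7\,(3/2)^3<24.
$$

On $W$ we have $M=2|\mu|(J^{-1}-I)$. Hence

$$
\|Mv\|\le50|\mu|\,\|v\|\qquad(v\in W).\tag{10}
$$

*Step 3: three disjoint sets.* A basis of $W$ defines points $F_i\in\mathbb R^3$ such that $W$ consists of the vectors $(\langle z,F_i\rangle)_{i\in C}$ with $z\in\mathbb R^3$. Choose the basis so that the least-volume ellipsoid containing the $\pm F_i$ is the unit ball. In John's identity $\sum c_i=3$. So for each unit vector $z$, some unit $F_i$ has $|\langle z,F_i\rangle|\ge1/\sqrt3$.

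Choose unit vectors $z_1,z_2,z_3$ among the $F_i$ successively, applying this fact each time to a direction orthogonal to those already chosen. Then $|\langle z_l,z_{l'}\rangle|\le\sqrt{2/3}$ for $l\ne l'$, and

$$
|z_l+z_{l'}|\le\Big(2+2\sqrt{2/3}\Big)^{1/2}<\frac{21}{11}.
$$

The three nonempty sets $\{i:\langle z_l,F_i\rangle>21/22\}$ are therefore disjoint, and one has at most $K$ elements. The corresponding vector in $W$ has maximum and norm equal to $1$. By (9) and (10),

$$
|\mu|\ge\frac1{3300\,\Pi_K}.
$$

If $\operatorname{Re}\mu\ge|\operatorname{Im}\mu|/20$, then $\operatorname{Re}\mu\ge|\mu|/21$ and we are done.

*Step 4: nearly imaginary eigenvalues.* Suppose $\operatorname{Re}\mu<|\operatorname{Im}\mu|/20$. Normalize $f$ so that $\|f\|=1$ and one entry equals $1$. For $t\ge0$, the matrix $e^{-tM}$ is nonnegative with row sums at most $1$, and $e^{-tM}f=e^{-t\mu}f$. Thus the spiral $e^{-t\mu}$ lies in the convex hull of $0$ and the entries of $f$.

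Within three quarters of a turn, this spiral meets all four half-axes at modulus at least $e^{-3\pi/40}>0.79$. So each of the four vectors $v=\pm\operatorname{Re}f,\ \pm\operatorname{Im}f$ has $v^*>0.79$ and $\|Mv\|\le|\mu|$. Since $0.79-1/13>1/\sqrt2$, the four nonempty sets $\{i:v_i>v^*-1/13\}$ are disjoint. With $K'=\lfloor N/4\rfloor\ge1$, inequality (9) gives $|\mu|\ge1/(39\,\Pi_{K'})$.

A rooted graph has at most one leader, so $n\le N+1$. The Dmitriev–Dynkin bound then gives $\operatorname{Re}\mu\ge2|\mu|/(N+1)$. Finally,

$$
\Pi_K/\Pi_{K'}\ge2^{K-K'}\ge2^{(N-8)/12}\ge(N+1)/11 .
$$

Combining these estimates yields $\operatorname{Re}\mu\ge2/(429\,\Pi_K)$. $\blacksquare$

### D. Proof of Lemma 4b)

We link three chains cyclically. Each chain is a degree-limited variant of the extremal graphs of [6]. Let $K\ge2$, and take a leader and clients $v_{l,j}$ with $l\in\mathbb Z_3$ and $1\le j\le K$.

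- For $j<K$, the neighbors of $v_{l,j}$ are $v_{l,j+1}$ and $v_{l,1},\dots,v_{l,m_j-1}$.
- The neighbors of $v_{l,K}$ are $v_{l+1,1}$, the leader, and $v_{l,1},\dots,v_{l,m_K-2}$.

This graph is rooted, and $v_{l,j}$ has exactly $m_j\le\Delta$ neighbors.

Scale so that $cr_i=1$, and let $\omega=e^{2\pi\imath/3}$. We seek an eigenvector that vanishes at the leader and has the form

$$
f(v_{l,j})=\omega^l\,(1-\mu\,\Pi_{j-1}H_j),\qquad H_1=0.
$$

At each client, $(1-\mu)f$ must equal the average of $f$ over the neighbors. For $j<K$ this holds if

$$
H_{j+1}=(1-\mu)H_j+\frac1{\Pi_{j-1}}-\sum_{i\in I_j}\frac{\Pi_{i-1}}{\Pi_j}H_i,\tag{11}
$$

where $I_j=\{2,\dots,m_j-1\}$. Define $H_{K+1}$ by the same formula with $I_K=\{2,\dots,m_K-2\}$. Each $H_j$ is then a polynomial in $\mu$, and the equation at $v_{l,K}$ becomes

$$
\mu\,\Pi_KH_{K+1}(\mu)=2-\omega.\tag{12}
$$

If $i\in I_j$, then $2\le i<\min(j,\Delta)$, so $\Pi_{i-1}/\Pi_j\le3^{-(j-i-1)}/(i(i+1))$. Therefore

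$$
\sum_j\sum_{i\in I_j}\frac{\Pi_{i-1}}{\Pi_j}\le\frac32\sum_{i\ge2}\frac1{i(i+1)}=\frac34.
$$

Let $S_j=\sum_{i=0}^{j-1}1/\Pi_i\in[1,3]$. Summing (11) gives

$$
H_{j+1}=S_j-\mu\sum_{i\le j}H_i-\sum_{j'\le j}\sum_{i\in I_{j'}}\frac{\Pi_{i-1}}{\Pi_{j'}}H_i .
$$

At $\mu=0$, induction yields $S_j/4\le H_{j+1}(0)\le S_j$. In particular, $H_{K+1}(0)\in[1/4,3]$.

For complex $\mu$, the error $e=\max_{j\le K+1}|H_j(\mu)-H_j(0)|$ satisfies $e\le\frac34e+K|\mu|(3+e)$. Hence $e\le24K|\mu|$ whenever $K|\mu|\le1/8$. Since $\Pi_K\ge2^{K-1}$, it follows that $e\to0$ as $K\to\infty$, uniformly in $\Delta$ and on the disc $|\mu|\le20/\Pi_K$.

We have $|2-\omega|=\sqrt7$. So for all $K$ above an absolute constant, $\mu\mapsto(2-\omega)/(\Pi_KH_{K+1}(\mu))$ maps this disc continuously into itself. Brouwer's theorem gives a solution of (12) in the disc, and it satisfies

$$
\frac1\mu=\Pi_K\big(H_{K+1}(0)+o(1)\big)\frac{5+\imath\sqrt3}{14}.
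$$

Consequently $\Lambda(\mu)\ge(3/280-o(1))\,\Pi_K$, which exceeds $\Pi_K/100$ for large $K$. $\blacksquare$

## Appendix B. Proof of Theorem 1

By Lemma 1, we may assume that $G$ is rooted, $0<p<2$ and $\delta\ne0$. Since $n\ge2$, there is a nonzero eigenvalue $\mu$.

Suppose $g_\mu$ is Schur. Its roots satisfy $|1+w_j|<1$, that is, $\operatorname{Re}(1/w_j)<-1/2$. Vieta's formulas give $\sum_j1/w_j=-\kappa_1/(p\delta)$. Hence $\kappa_1\ne0$ and $0<a<2/3$. These properties also follow from (i) and (ii), so we may assume them in both directions. Then $P_\zeta=\zeta g_\mu$ for $\zeta=1/(\tau\kappa_1\mu)$.

Let $\mathcal S$ be the set of $\zeta\in\mathbb C$ for which $P_\zeta$ has three roots in the open unit disc. We first find its real points. Clearly $0\notin\mathcal S$. For $\zeta<0$, we have $P_\zeta(1)=a>0$ and $P_\zeta(\lambda)\to-\infty$ as $\lambda\to+\infty$, so $\zeta\notin\mathcal S$. For $\zeta>0$, apply (2) to one client and a leader. It gives $\zeta\in\mathcal S$ if and only if $\beta\zeta>(1-a)^2$.

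By the argument principle, the number of roots in the disc is constant along any path that avoids the curve of Lemma 2. Because $X$ is monotone, this curve is the union of the graphs of $|Y|$ and $-|Y|$ over the half-line $[X(4),\infty)$. There are three cases.

1. A point on the curve is not in $\mathcal S$.
2. A point outside the closed region between the graphs can be joined to the far negative real axis without meeting the curve: move away from the real axis, then left, then back to the axis. Such a point is not in $\mathcal S$.
3. A point $\zeta$ strictly between the graphs can be joined vertically to $\operatorname{Re}\zeta$. It is in $\mathcal S$ exactly when $\beta\operatorname{Re}\zeta>(1-a)^2$.

Thus $\mathcal S$ is empty if $\beta\le0$, and $\mathcal S=\Omega$ if $\beta>0$. Together with Lemma 1, this proves that (i)–(iii) are sufficient.

Conversely, synchronization forces $\beta>0$ and (iii). Since $\operatorname{Re}\zeta>0$ and $\operatorname{Re}\mu>0$, we get $\kappa_1>0$. Then $a>0$ gives $\delta>0$, and $\beta=p(\kappa_2-p\delta)/\kappa_1>0$ completes (ii). $\blacksquare$

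## Appendix C. Proof of Theorem 2

Note that $\gamma=ap/(\tau\kappa_1cr_-)$. Hence $a\le\gamma d/p$ when $\gamma>0$.

*a)* Since $\eta>0$, we have $d<p^2/2$. Therefore $0<a\le\gamma p/2\le p/6$, and (ii) holds.

Let $\mu\ne0$ be an eigenvalue and $\zeta=1/(\tau\kappa_1\mu)$. Gershgorin's theorem gives $|\mu-cr_+|\le cr_+$, which means $\operatorname{Re}\zeta\ge1/(2d)$. It follows that

$$
\frac{2+p}{2p^2}=\frac{1-\eta}{2d}\le(1-\eta)\operatorname{Re}\zeta,\qquad
\frac{10a}{p^3}\le\frac{20\gamma d^2}{p^4}\operatorname{Re}\zeta\le5\gamma\operatorname{Re}\zeta .
$$

We have $\Lambda(\mu)=0$ for real $\mu$. For non-real $\mu$, we bound $\Lambda(\mu)\le1/\operatorname{Re}\mu$ by Lemma 4a). In both cases,

$$
4ap(\operatorname{Im}\zeta)^2=4\gamma\,cr_-\Lambda(\mu)\operatorname{Re}\zeta\le4\cdot10^5\,\gamma\,\Pi_K\operatorname{Re}\zeta .
$$

As $\gamma(5+4\cdot10^5\,\Pi_K)<\eta$, Lemma 3b) gives $\zeta\in\Omega$. Theorem 1 now applies.

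*b)* Synchronization on the graph of Lemma 4b) requires (ii), so $\gamma>0$. It also requires (3), which reads $\gamma\,cr_-\Lambda(\mu)<1$. Hence $\gamma<100/\Pi_K$.

*c)* By b), a universal $\kappa_2$ has $0<a<100d/(p\Pi_K)$ for $N\ge N_0$, and this bound tends to zero. It therefore suffices to find one graph that fails for all sufficiently small $a>0$.

A directed ring of $m$ clients with $r_i=r_+$ has the eigenvalue $cr_+(1-e^{2\pi\imath/m})$, for which

$$
\zeta=\frac{1+\imath\cot(\pi/m)}{2d}.
$$

At $a=0$, the right side of (7) tends to $(2+p)/(2p^2)$ as $\sigma\to0$. This limit exceeds $1/(2d)$ because $\eta<0$. So there is a fixed $\sigma_1>0$ such that $X(\sigma_1)>1/(2d)$ for all small $a$.

If $\zeta\in\Omega$, then $\sigma_1<\sigma_\zeta<2$, and (8) gives $(\operatorname{Im}\zeta)^2<2/(p^2\sigma_1)$. This fails for a large $m$ that does not depend on $a$. $\blacksquare$

## Appendix D. Proof of Theorem 3

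*a)* Let $e_i=x_i-x_0$, so that $e_0=0$. At a poll of client $i$, write $u_i=c(z_i-e_i)$ with

$$
z_i=\frac1c\Big[\sum_j\alpha_{ij}e_j+\Big(c-\sum_j\alpha_{ij}\Big)e_i\Big].
$$

The coefficients are nonnegative, so (4) gives

$$
|z_i|\le(1-\rho)\,h_i\max_{j\ne0}|e_j|/h_j.\tag{13}
$$

On its own polling grid, the state $(e_i,\ s_i-r^*/r_i,\ y_i)$ obeys a time-invariant linear system with input $z_i$. Its characteristic polynomial is the denominator of $T_i$, and its transfer function to $e_i$ is $T_i$.

Choose a time $t_*$ by which all clients have started, and number each client's polls from the first one at or after $t_*$. Then

$$
e_i(t^i_k)=\sum_{j=2}^kT_{i,j}\,z_i(t^i_{k-j})+\text{an exponentially decaying transient}.\tag{14}
$$

The coefficients $T_{i,j}$ also decay exponentially. Choose $\nu>0$ so small that all transients are $O(e^{-\nu t})$ and

$$
\theta:=\max_i\,(1-\rho)\sum_j|T_{i,j}|\,e^{\nu(j+1)\tau_i}<1.
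$$

Define the finite quantity

$$
V(t)=\sup_{t_*\le t'\le t}\ \max_{i\neq0}\ e^{\nu t'}|e_i(t')|/h_i .
$$

For $t'\in[t^i_k,t^i_{k+1}]$, the value $e_i(t')$ is a convex combination of the two endpoint values. By (14), both involve only inputs from times before $t'$. Equations (13) and (14) therefore give $V(t)\le C_0+\theta V(t)$, with $C_0$ independent of $t$. So $V$ is bounded, which proves a).

*b)* Drop the client index and set $T_0=T_1=0$. For an integer $m\ge2$, choose signs with $\epsilon_jT_j=|T_j|$ for $0\le j<m$ and $\epsilon_0=-1$. Extend them with period $m$. For large $m$ we have $(1-\rho)\sum_j\epsilon_jT_j>1$. By continuity, some $\lambda>1$ satisfies

$$
(1-\rho)\sum_j\epsilon_jT_j\lambda^{-j}=1.\tag{15}
$$

Take $2m$ clients $(l,\pm)$, with $l\in\mathbb Z_m$. At poll $k$, client $(l,\pm)$ puts weight $\rho c$ on the leader and weight $(1-\rho)c$ on client $(k\bmod m,\ \pm\epsilon_{l-k})$. No client polls itself, since $\epsilon_0=-1$. Condition (4) holds with $h_i=1$.

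Drive client $(l,\pm)$ with the input $z(k)=\pm(1-\rho)\epsilon_{l-k}\lambda^k$ for all $k\in\mathbb Z$. Define its state by convolution, which converges by stability. By (15), the offset of client $(k\bmod m,\pm)$ at poll $k$ is $\pm\lambda^k$. The prescribed inputs are therefore exactly those produced by the network. Restricting to $k\ge0$ gives a solution with unbounded offsets.

*c)* Write $b=p-a$ and $d=d_i$. Condition (5) gives $2ab<d\le b^2/4$, and hence $a<1$. The identity $w^2(w+p)=(w+a)(w^2+bw-ab)+a^2b$ yields

$$
T=\frac{dF}{1+ab\,FE},\qquad F=\frac1{w^2+bw+d-ab},\qquad E=\frac a{w+a}.
$$

The impulse response of $E$ is nonnegative and sums to $1$.

Since $0<d-ab<b^2/4$, the poles $\lambda_1>\lambda_2$ of $F$ are real and less than $1$. Their sum is $2-b>0$, so $|\lambda_2|<\lambda_1<1$. The impulse response of $F$, namely $(\lambda_1^{j-1}-\lambda_2^{j-1})/(\lambda_1-\lambda_2)$ for $j\ge2$, is thus nonnegative. It sums to $1/(d-ab)$.

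It follows that $\|abFE\|_1\le ab/(d-ab)<1$. The Neumann series for $T$ converges in $\ell_1$ and gives

$$
\|T\|_1\le\frac d{d-2ab}<\frac1{1-\rho},
$$

where the last step uses $\rho d>2ab$. In particular, $T$ has no pole in $|\lambda|\ge1$. Its numerator vanishes only at $\lambda=1-a$, inside the unit disc, so its denominator is Schur. $\blacksquare$
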